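# Tight complexity bounds for generalized monotone line search SQP algorithms without correction directions for convex minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines what the memory $r$ of a generalized monotone (max-type) backtracking line search is worth to a sequential quadratic programming (SQP) algorithm that uses no second-order correction. We consider unconstrained minimax problems of arbitrary size, with convex component functions having $L$-Lipschitz gradients and a solution within distance $R$ of the initial point. The QP matrices may come from any deterministic rule that uses local information at the accepted iterates and keeps the eigenvalues between prescribed positive bounds. Over all such rules, the best worst-case number of iterations for accuracy $\varepsilon\le LR^2/15$ is of exact order
$$\frac{LR^2}{(r+1)\varepsilon}+\sqrt{\frac{LR^2}{\varepsilon}},$$
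with constants depending only on the backtracking factor. Hence no fixed memory permits acceleration in this class, and a memory of order $\sqrt{LR^2/\varepsilon}$ is necessary and sufficient for the optimal order. The upper bound is attained by an explicit rule that knows $L$ and $R$. With one curved inequality constraint, we show that the uncorrected norm-relaxed feasible method with bounded relaxation parameters can need $\Omega(LR^2/\varepsilon)$ iterations for every memory.

*MSC:* 90C47; 90C55; 90C60; 65K05

*Keywords:* Minimax problems; SQP algorithm; Generalized monotone line search; Maratos effect; Lower complexity bound; Acceleration

## 1. Introduction

Worst-case design and uniform approximation lead to problems of the form

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}\ F(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in J,$$

where $F(x)=\max\{f_i(x):i\in I\}$, $I=\{1,\dots,m\}$, and all the functions $f_i$, $g_j$ are smooth.

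SQP algorithms have long been used for minimax problems [9]. At a feasible point $x^k$, the algorithm of Jian, Quan and Zhang [11] obtains its direction $d^k$ from the norm-relaxed subproblem

$$
\begin{aligned}
\min_{(z,d)}\quad & z+\tfrac12 d^TH_kd\\
\text{s.t.}\quad & f_i(x^k)+\nabla f_i(x^k)^Td-F(x^k)\le z,\quad i\in I,\\
& g_j(x^k)+\nabla g_j(x^k)^Td\le c_kz,\quad j\in J.
\end{aligned}\tag{1.1}
$$

Here $H_k$ is positive definite and $c_k>0$. We keep all indices in (1.1), which is one of the choices allowed in [11].

A good step $d^k$ may increase $F$ or violate a constraint. This is the Maratos effect [14], and Ref. [11] combines two remedies for it. The first is a correction direction, computed from a second QP. The second is a generalized monotone line search, in which trial values are compared with

$$F_k=\max\{F(x^{k-l}):l=0,\dots,r\}.\tag{1.2}$$

The reference value (1.2) is due to Grippo et al. [6]. Panier and Tits [16] and, for minimax problems, Zhou and Tits [19] showed that a short fixed memory makes corrections unnecessary near a regular solution. This suggests improving the algorithm of [11] by dropping its second QP, and raises the question of how large $r$ must then be. The experiments in [11], with $r=0,1,2$, do not single out a best value.

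Complexity bounds for nonmonotone line searches are given in [1,4,5,8]. For the reference value (1.2), the known bounds have the same order in the accuracy as those of monotone searches. In particular, the rate for convex proximal gradient methods in [1,8] is $O(1/k)$. We know of no earlier bound for these problem classes that improves as $r$ grows.

On the other hand, put

$$\kappa=LR^2/\varepsilon .$$

Convex minimax problems can be solved with $O(\sqrt\kappa)$ linearizations, see Nesterov [15, Section 2.3] and Lan [13]. Zhang and Lan [18] treat functional constraints. These methods linearize at auxiliary points that are not subjected to a descent test, and so does the monotone variant of Beck and Teboulle [2]. A line search SQP algorithm linearizes only at accepted points.

As for lower bounds, the general one for convex problems is $\Omega(\sqrt\kappa)$ [7,15]. Jarre [10] showed that descent methods are very slow in the curved valley of a nonconvex function. Cartis et al. [3] built slow nonconvex examples for a class of second-order methods by fitting the function to the iterates, a technique that we also use. Kuruzov et al. [12] found a square-root threshold for a different kind of memory, the window of a subspace method.

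In this paper we prove three results on the algorithm without correction directions.

1. Let $J=\emptyset$. Every deterministic rule for $H_k$ that has prescribed eigenvalue bounds and uses local information at the accepted iterates needs $\Omega(\kappa/(r+1))$ iterations on some convex problem. The rule may use derivatives of all orders, and the constant does not depend on the eigenvalue bounds.
2. Let $J=\emptyset$. One such rule, which knows $L$ and $R$ and uses only first derivatives, needs $O(\kappa/(r+1)+\sqrt\kappa)$ iterations on every convex problem. All its unit steps are accepted, so this bound also holds for the algorithm of [11].
3. With one quadratic constraint, prescribed eigenvalue bounds and $c_k\le\bar c$, the feasible method can need $\Omega(\kappa/\bar c)$ iterations, whatever the memory and the matrices are.

Thus the Maratos effect has a global cost on convex problems that no fixed memory removes. The first and third lower bounds are not claimed for algorithms that compute corrections.

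Section 2 describes the class of algorithms and states the main theorem. The lower and upper bounds are proved in Sections 3 and 4. Section 5 treats an inequality constraint, and Section 6 lists some open questions.

## 2. Algorithm and main result

Throughout Sections 2–4, $J=\emptyset$. The numbers $L,R>0$ are fixed, $n$ and $m$ are arbitrary, and $E$ is the identity matrix. The problems satisfy the following hypotheses.

**H1.** Each $f_i$ is convex and $\nabla f_i$ is $L$-Lipschitz.

**H2.** $F$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$. We write $F^*=F(x^*)$.

Define $M_x(y)=\max_{i\in I}\{f_i(x)+\nabla f_i(x)^T(y-x)\}$. By H1,

$$M_x(y)\le F(y)\le M_x(y)+\tfrac L2\|y-x\|^2.\tag{2.1}$$

Subproblem (1.1) becomes

$$\min_d\ M_{x^k}(x^k+d)+\tfrac12d^TH_kd.\tag{2.2}$$

Deleting the correction step from Algorithm A of [11] gives the following method.

**Algorithm B.**

*Parameters:* an integer $r\ge0$, $\alpha\in(0,\frac12)$ and $\beta\in(0,1)$.

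*Step 0: Initialization.* Put $x^{-r}=\dots=x^0$ and $k=0$.

*Step 1: Solve QP.* Choose a symmetric positive definite $H_k$ and let $d^k$ solve (2.2). If $d^k=0$, stop.

*Step 2: Line search.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$F(x^k+td^k)\le F_k-\alpha t\,(d^k)^TH_kd^k.\tag{2.3}$$

*Step 3: Update.* Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

If the algorithm stops, then $x^k$ is optimal, and we take all later iterates equal to it.

A rule for choosing $H_k$ is called *admissible* if it has the next two properties.

**H3.** There are constants $0<a\le b$, independent of the functions defining the problem, such that $aE\preceq H_k\preceq bE$ for all $k$.

**H4.** $H_k$ is a deterministic function of $x^0,\dots,x^k$, of $t_0,\dots,t_{k-1}$, and of the germs of the $f_i$ at $x^0,\dots,x^k$, that is, their restrictions to arbitrarily small neighborhoods of these points.

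The rule and its constants $a,b$ may depend on $L,R,\varepsilon,r,\alpha,\beta,n$ and $m$.

**Remark 2.1.** Quasi-Newton updates, spectral scalings and regularized exact Hessians are admissible once they are safeguarded to satisfy H3. Hypothesis H4 excludes randomization and the use of function values at rejected trial points in forming $H_k$.

Let $P(x)$ and $\Phi(x)$ be the minimizer and the minimum value of $M_x(y)+\frac L2\|y-x\|^2$ over $y$. An iteration with $H_k=LE$ is called a *plain iteration*.

**Lemma 2.1.** *Suppose that H1–H3 hold, and put $\Theta_k=(d^k)^TH_kd^k$. Then*

(i) *a vector $d$ solves (2.2) if and only if $-H_kd\in\partial M_{x^k}(x^k+d)$;*

(ii) *$M_{x^k}(x^k+d^k)\le F(x^k)-\Theta_k$, $\ \|H_kd^k\|^2\le b\Theta_k$, and Step 2 terminates;*

(iii) *a plain iteration from $x$ has step size one and produces $P(x)$, where*

$$F(P(x))\le\Phi(x)\le F(x),\qquad F(P(x))-F^*\le\tfrac L2\big(\|x-x^*\|^2-\|P(x)-x^*\|^2\big).$$

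**Proof.** Part (i) is the optimality condition of (2.2). The two inequalities in (ii) follow from the subgradient inequality and from $H_k^2\preceq bH_k$. By convexity and (2.1),
$$F(x^k+td^k)\le F(x^k)-t\Theta_k+\tfrac L2t^2\|d^k\|^2,\qquad 0\le t\le1.$$
So (2.3) holds for small $t$, and it holds for $t=1$ if $H_k=LE$. Finally, (2.1) and strong convexity give, for every $y$,
$$F(P(x))\le\Phi(x)\le F(y)+\tfrac L2\|y-x\|^2-\tfrac L2\|y-P(x)\|^2.$$
Taking $y=x$ and $y=x^*$ proves (iii). □

Let $N_r(\varepsilon)$ be the least $N$ for which some admissible rule guarantees $\min_{0\le k\le N}F(x^k)-F^*\le\varepsilon$ on all problems satisfying H1 and H2.

**Theorem 2.1.** *If $\kappa=LR^2/\varepsilon\ge15$, then Algorithm B satisfies, for every $r\ge0$,*

$$\max\Big\{\frac{\beta^2(1-\beta)}{128}\,\frac{\kappa}{r+1},\ \frac{\sqrt\kappa}{8}\Big\}\le N_r(\varepsilon)\le1+5\cdot10^4\Big(\frac{\kappa}{r+1}+\sqrt\kappa\Big).$$

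The proof is completed at the end of Section 4. We have not optimized the constants.

## 3. Lower bound analysis

The hard problem has a sharp valley whose floor descends gently. Whenever the algorithm proposes a long step, we bend one component function, so that the step is cut back to a point just beyond the bend. Each bend uses a new component. The resulting heights above the floor therefore do not add up, and $F_k$ stays close to the floor.

Fix an admissible rule and put

$$s=\frac{8\varepsilon}{R},\qquad \delta=\frac{4(r+1)s}{\beta^2(1-\beta)L},\qquad h=\frac{(r+1)s\delta}{1-\beta},$$

$$N=\Big\lfloor\frac R{4\delta}\Big\rfloor=\Big\lfloor\frac{\beta^2(1-\beta)\kappa}{128(r+1)}\Big\rfloor,\qquad n=m=\Big\lceil\frac{LR}{2s}\Big\rceil=\Big\lceil\frac\kappa{16}\Big\rceil.$$

Assume that $N\ge1$. Then $m>N$ and $s<LR/16$. With the constants $a,b$ of the rule, set

$$G=LR+2m\sqrt{b(2h+s^2/a)}+8b\sqrt m\,h/s.\tag{3.1}$$

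We identify $\mathbb R^n$ with the Euclidean space of pairs $x=(\xi,\eta)$, where $\xi\in\mathbb R$, $\eta\in\mathbb R^m$ and $\sum_i\eta_i=0$. The initial point is $x^0=0$.

Fix a $C^\infty$ function $Q$ such that $Q=0$ on $(-\infty,R/2]$, $0<Q''\le L$ on $(R/2,\infty)$, and $Q'(3R/4)\ge s$. Define

$$f_i(\xi,\eta)=-s\xi+Q(\xi)+W_i(\xi)+G\eta_i,\qquad i\in I.\tag{3.2}$$

The functions $W_i$ will be chosen later, subject to the following condition.

**(W)** Each $W_i$ is $C^\infty$, vanishes on $(-\infty,0]$ and satisfies $0\le W_i''\le L$. The supports of the $W_i''$ are pairwise disjoint compact subsets of $(0,R/4)$.

Write $\overline W=\frac1m\sum_iW_i$. The mean of the functions $f_i$ is

$$\varphi(\xi)=-s\xi+Q(\xi)+\overline W(\xi).$$

**Lemma 3.1.** *Suppose that (W) holds. Then problem (3.2) satisfies H1 and H2, and $-s\le\varphi'(\xi)\le-s/2$ for $\xi\le R/2$. Moreover, $F(\xi,\eta)-F^*>\varepsilon$ whenever $\xi\le R/4$.*

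**Proof.** H1 holds because $0\le Q''+W_i''\le L$. By (W), $W_i'\ge0$ and $\sum_iW_i'\le LR/4$. Hence $0\le\overline W'\le s/2$, which gives the bounds on $\varphi'$. It follows that $\varphi$ has a unique minimizer $\xi^*\in(R/2,3R/4]$.

We have $F(\xi,\eta)\ge\varphi(\xi)$, with equality exactly when $G\eta_i=\overline W(\xi)-W_i(\xi)$ for all $i$. So $F$ has a unique minimizer $(\xi^*,\eta^*)$, and
$$\|\eta^*\|\le\frac1G\sum_iW_i(\xi^*)\le \frac R4.$$
This proves H2. For $\xi\le R/4$,
$$F(\xi,\eta)\ge\varphi(\xi)\ge\varphi(R/2)+sR/8>F^*+\varepsilon.\qquad\square$$

Write $x^k=(\xi_k,\eta^k)$ and $d^k=(D_k,\zeta^k)$. The next lemma shows that the QP step always ends on the linearized floor and points forward.

**Lemma 3.2.** *Suppose that (W) holds, that $\xi_k\le R/4$, and that the values $f_i(x^k)$ lie in an interval of length $h$. Then $D_k>0$ and*

$$f_i(x^k)+\nabla f_i(x^k)^Td^k=\omega_k:=\varphi(\xi_k)+\varphi'(\xi_k)D_k,\qquad i\in I.\tag{3.3}$$

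**Proof.** The mean of the left sides of (3.3) is $\omega_k$, so $M_{x^k}(x^k+d^k)\ge\omega_k$. Lemma 2.1(ii) yields
$$\Theta_k\le h+s|D_k|\le h+s\sqrt{\Theta_k/a}\le h+\frac{\Theta_k}2+\frac{s^2}{2a}.$$
Therefore $\|H_kd^k\|\le\sqrt{b(2h+s^2/a)}<G/m$.

Let $\mu_i\ge0$, with $\sum_i\mu_i=1$, be the multipliers of the QP. The $\eta$-component of $-H_kd^k=\sum_i\mu_i\nabla f_i(x^k)$ has entries $G(\mu_i-1/m)$. Hence every $\mu_i$ is positive. All linearized components are then active, which proves (3.3).

By (3.3), $d^k=D_kp+p'$, where
$$p=\Big(1,\Big(\frac{\overline W'(\xi_k)-W_i'(\xi_k)}G\Big)_{i\in I}\Big),\qquad p'=\Big(0,\Big(\frac{\varphi(\xi_k)-f_i(x^k)}G\Big)_{i\in I}\Big).$$
Here $\|p\|\le2$, $\|p'\|\le\sqrt m\,h/G$, and $\nabla f_i(x^k)^Tp=\varphi'(\xi_k)$ for all $i$. Thus $p^TH_kd^k=-\varphi'(\xi_k)\ge s/2$, and (3.1) gives
$$D_k\,p^TH_kp\ge s/2-2b\sqrt m\,h/G>0.\qquad\square$$

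**Theorem 3.1.** *Suppose that $N=\lfloor\beta^2(1-\beta)\kappa/(128(r+1))\rfloor\ge1$. For every admissible rule there is a problem with $C^\infty$ data and $n=m=\lceil\kappa/16\rceil$, satisfying H1 and H2, on which Algorithm B gives*
$$F(x^k)-F^*>\varepsilon,\qquad k=0,\dots,N.$$

**Proof.** We choose $W_1,\dots,W_N$ in turn. The induction hypothesis at stage $k$ is that $W_1,\dots,W_k$ have been chosen, that $0=\xi_0<\dots<\xi_k\le k\delta$, and that $W_i''$ is supported in $(\xi_{i-1},\xi_i)$ for $i\le k$. In addition, the following statements hold for every choice of the remaining $W_i$ that satisfies (W) and has $W_i''$ supported to the right of $\xi_k$.

(a) The first $k$ iterations produce the same points $x^1,\dots,x^k$ and the same step sizes.

(b) There are numbers $\gamma_0,\dots,\gamma_k$, with $\gamma_{j+1}\ge\gamma_j-s\delta$ for $j<k$, such that for all $j\le k$,
$$\gamma_j\le f_i(x^j)\le\gamma_j+h\quad(i\in I),\qquad f_i(x^j)=\gamma_j\quad(i>j).$$

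For $k=0$ take $\gamma_0=0$. Let the hypothesis hold for some $k<N$. The functions not yet chosen vanish near $\xi_0,\dots,\xi_k$. By H4, $H_k$ and $d^k$ are therefore already determined. Lemma 3.2 applies, and (b) gives

$$F_k\le\gamma_k+h+rs\delta.\tag{3.4}$$

The functions $W_1,\dots,W_k$ are affine on $[\xi_k,\infty)$. So, for $0\le t\le1$, (3.3) gives

$$f_i(x^k+td^k)=(1-t)f_i(x^k)+t\omega_k+Q(\xi_k+tD_k)+
\begin{cases}0,&i\le k,\\ W_i(\xi_k+tD_k),&i>k.\end{cases}\tag{3.5}$$

By Lemma 2.1(ii), for all $i$ and $0<t\le1$,

$$(1-t)f_i(x^k)+t\omega_k\le F(x^k)-t\Theta_k<F_k-\alpha t\Theta_k.\tag{3.6}$$

Define the affine functions
$$\gamma(t)=(1-t)\gamma_k+t\omega_k,\qquad \rho(t)=F_k-\alpha t\Theta_k-\gamma(t).$$
Since $\varphi(\xi_k)\ge\gamma_k$, we have $\gamma(t)\ge\gamma_k-stD_k$. Together with (3.4), and (3.6) for $i=k+1$, this gives

$$0<\rho(t)\le h+rs\delta+stD_k,\qquad0<t\le1.\tag{3.7}$$

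Let $\bar t$ be the largest member of $\{1,\beta,\beta^2,\dots\}$ with $\bar tD_k\le\delta$. Put $\delta_k=\bar tD_k$ and $\xi_{k+1}=\xi_k+\delta_k\le R/4$. We now choose $W_{k+1}$ so that $t_k=\bar t$. Note that $Q$ and all $W_i$ with $i>k+1$ will vanish at $\xi_{k+1}$.

*Case A: $\bar t=1$.* Put $W_{k+1}=0$ and $A=0$. By (3.5) and (3.6), the unit step is accepted.

*Case B: $\bar t\le\beta$.* Then $\delta_k>\beta\delta$. Put
$$\hat t=\frac{1+\beta}{2\beta}\,\bar t\in(\bar t,\bar t/\beta),\qquad A=\beta\rho(\hat t).$$
Since $\hat tD_k\le\delta/\beta$, inequality (3.7) shows that
$$0<A\le\beta h+(r+1)s\delta=h.$$

Let $\chi$ be a $C^\infty$ function with compact support in $(0,1)$, symmetric about $1/2$, with $0\le\chi\le2$ and $\int\chi=1$. Define $W_{k+1}$ to vanish on $(-\infty,\xi_k]$ and to satisfy
$$W_{k+1}''(\xi)=\frac{2A}{\delta_k^2}\,\chi\Big(\frac{\xi-\xi_k}{\delta_k}\Big).$$
Then $0\le W_{k+1}''\le4h/(\beta\delta)^2=L$, and
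$$W_{k+1}(\xi_k+tD_k)=A(2t/\bar t-1)\qquad\text{for }t\ge\bar t.$$

The affine function $A(2t/\bar t-1)-\rho(t)$ is negative at $\bar t/2$ and zero at $\hat t$. Hence it is negative at $\bar t$ and positive for $t\ge\bar t/\beta$. By (3.5) and $Q\ge0$, component $k+1$ violates (2.3) at every trial value larger than $\bar t$, and satisfies it at $\bar t$. The other components satisfy (2.3) at $\bar t$ by (3.6). So $t_k=\bar t$.

In both cases put $\gamma_{k+1}=\gamma(\bar t)\ge\gamma_k-s\delta$. By (3.5),
$$f_{k+1}(x^{k+1})-\gamma_{k+1}=A,\qquad f_i(x^{k+1})-\gamma_{k+1}=(1-\bar t)\big(f_i(x^k)-\gamma_k\big)\quad(i\ne k+1).$$
This proves the hypothesis at stage $k+1$.

Finally, put $W_i=0$ for $i>N$. Then $\xi_k\le N\delta\le R/4$ for $k\le N$, and Lemma 3.1 completes the proof. □

**Remark 3.1.** Problem (3.2) is not degenerate. The vectors $\nabla f_i-\nabla f_1$, $i\ge2$, are linearly independent everywhere, and all multipliers at $x^*$ equal $1/m$. A nonzero direction orthogonal to these vectors has a nonzero $\xi$-component, and $\varphi''(\xi^*)>0$. So the linear independence, strict complementarity and second-order conditions of [11] hold.

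Nor does the bound rely on growing gradients. If $L,R,r,\beta,a,b$ are fixed and $\varepsilon\to0$, then $h=O(s^2)$ and $m=O(1/s)$, so $G$ stays bounded.

The other lower bound in Theorem 2.1 is essentially known. We repeat the smoothing argument of Guzmán and Nemirovski [7] because we count iterations, and one iteration may contain many trial points.

**Lemma 3.3.** *For every admissible rule and integer $T\ge1$, there is a problem with $m=1$ and $n=2T$, satisfying H1 and H2, on which $F(x^k)-F^*\ge LR^2/(14T^2)$ for $0\le k<T$.*

**Proof.** Let $\varrho=R/(7T^{3/2})$. For orthonormal vectors $u_1,\dots,u_T$, define
$$\psi_j(x)=L\varrho\max\Big\{-\frac R{\sqrt T},\ \max_{1\le i\le j}(u_i^Tx-3i\varrho)\Big\},\qquad F(x)=\min_y\Big\{\psi_T(y)+\frac L2\|y-x\|^2\Big\}.$$
The Moreau envelope $F$ is convex and has an $L$-Lipschitz gradient. Since $\psi_T$ is $L\varrho$-Lipschitz, the minimizing $y$ lies within distance $\varrho$ of $x$, and $F\ge\psi_T-L\varrho^2/2$. The minimum $F^*=-L\varrho R/\sqrt T$ is attained at $-(R/\sqrt T)\sum_iu_i$, which has norm $R$.

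If $u_i^Tx=0$ for all $i\ge j$, then $\psi_T=\psi_j$ within distance $2\varrho$ of $x$, because $2\sqrt2<3$. So, within distance $\varrho$ of $x$, the function $F$ depends only on $u_1,\dots,u_j$.

Start at $x^0=0$. For $k=0,\dots,T-1$, choose $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to $S_k=\operatorname{span}\{d^0,\dots,d^{k-1}\}$. The space $S_k$ contains $x^0,\dots,x^k$ and all earlier trial points. Hence $x^k$ and $d^k$ depend only on $u_1,\dots,u_{k+1}$, and the choices are consistent. For $k<T$ we have $u_T^Tx^k=0$, so
$$F(x^k)-F^*\ge \frac{L\varrho R}{\sqrt T}-\frac72TL\varrho^2=\frac{LR^2}{14T^2}.\qquad\square$$

## 4. A matching upper bound

We adapt the auxiliary projections of accelerated level methods [13]. Two further things are needed: each extrapolated point must solve a QP of the form (2.2), and it must pass the test (2.3). For the first we use a memoryless BFGS matrix [17] built from a subgradient of the model. For the second we let the extrapolation grow only as fast as the decrease stored in $F_k$ allows.

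**Rule C.** Let $\theta=1/400$. Iteration $0$ is plain. It is followed by phases with parameters $\Delta=(3/4)^iLR^2$, $i=0,1,\dots$. Each phase runs as follows.

*Step 0: Initialization.* Let $p_0$ be the current iterate. Put $j=0$, $v_0=x^0$ and
$$K=\frac{LR^2}\Delta,\qquad q=\min\big\{\lfloor r/2\rfloor+1,\lfloor\sqrt K\rfloor\big\},\qquad B=18qL,\qquad\ell=F(p_0)-\frac\Delta2.$$
For an iterate $x$, let $C(x)=\{y:\|y-x^0\|\le R,\ M_x(y)\le\ell\}$.

*Step 1: Test.* Put $\nu_j=\min\{j+1,q\}$ and $\tau_j=\theta\nu_j/K$. If $C(p_j)\ne\emptyset$, let $u_j$ be the projection of $v_j$ onto $C(p_j)$. If $C(p_j)=\emptyset$ or $\Phi(p_j)\le F(p_j)-\tau_j\Delta/8$, put $y_j=p_j$ and go to Step 3.

*Step 2: Long iteration.* Compute
$$\bar y=p_j+\tau_j(u_j-p_j),\qquad y_j=\arg\min_y\Big\{M_{p_j}(y)+\frac B2\|y-\bar y\|^2\Big\}.$$
Put $d=y_j-p_j$, $w=B(\bar y-y_j)$ and $\sigma=-w^Td$. Perform one iteration of Algorithm B with the matrix

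$$H=B\Big(E-\frac{dd^T}{\|d\|^2}\Big)+\frac{ww^T}\sigma.\tag{4.1}$$

We show below that this iteration ends at $y_j$.

*Step 3: Plain iteration.* Perform a plain iteration from $y_j$, obtaining $p_{j+1}=P(y_j)$.

*Step 4: Update.* If $C(y_j)=\emptyset$, end the phase. Otherwise let $v_{j+1}$ be the projection of $u_j$ onto $C(y_j)$, and put $s_j=\|v_{j+1}-u_j\|$. If $\sum_{l\le j}s_l^2>R^2$ or $F(p_{j+1})\le F(p_0)-\Delta/4$, end the phase. Otherwise increase $j$ by one and return to Step 1.

One pass through Steps 1–4 is called a *cycle*. It contains one or two iterations. Write $U_j=F(p_j)$. Whenever cycle $j$ is started, the definitions and the tests in Step 4 give

$$U_j-\ell>\frac\Delta4,\qquad\sum_{l<j}s_l^2\le R^2,\qquad\tau_j\le\theta,\qquad L\tau_j^2R^2=\frac{\theta^2\nu_j^2\Delta}K\le\theta^2\Delta.\tag{4.2}$$

**Lemma 4.1.** *Suppose that H1 and H2 hold, that cycle $j$ enters Step 2, and that $\|p_j-x^*\|\le3R$. Put $e=y_j-\bar y$. Then*

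(i) *$\|d\|\le6\tau_jR$, $\ L\|e\|^2\le\tau_j\Delta/8$ and $\|y_j-x^*\|\le3R$;*

(ii) *$H$ is well defined, $\frac L{2q}E\preceq H\preceq36qLE$, and $d$ solves (2.2) at $p_j$ with the matrix $H$;*

(iii) *$F(y_j)+\alpha d^THd\le U_j-\tau_j\Delta/8+18L\tau_j^2R^2$.*

**Proof.** We drop the index $j$ and write $M=M_p$.

(i) By the definition of $y$, we have $w=-Be\in\partial M(y)$. Convexity and (4.2) give

$$M(y)+B\|e\|^2\le M(\bar y)\le(1-\tau)U+\tau\ell\le U-\tau\Delta/4.\tag{4.3}$$

Since Step 2 was entered,

$$M(y)\ge\Phi(p)-\tfrac L2\|d\|^2>U-\tau\Delta/8-\tfrac L2\|d\|^2.\tag{4.4}$$

Hence $B\|e\|^2\le\frac L2\|d\|^2$, that is, $\|e\|\le\|d\|/(6\sqrt q)$.

Also $\|u-x^*\|\le2R$, so $\|u-p\|\le5R$ and $\|d\|\le5\tau R+\|d\|/6$. Thus $\|d\|\le6\tau R$ and $\|e\|\le\tau R/\sqrt q$. It follows that
$$L\|e\|^2\le\tau\Delta\cdot\frac{\tau K}q\le\theta\tau\Delta,\qquad\|y-x^*\|\le3(1-\tau)R+2\tau R+\tau R=3R.$$

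(ii) By (4.2) and (4.4),
$$w^T(u-y)\le M(u)-M(y)\le-\Delta\Big(\frac14-\frac\theta8-18\theta^2\Big)\le-\frac\Delta8.$$
Substituting $\tau(u-y)=(1-\tau)d-e$ and $e=-w/B$ gives

$$(1-\tau)\sigma\ge\frac{\|w\|^2}B+\frac{\tau\Delta}8.\tag{4.5}$$

So $\sigma>0$, $d\ne0$ and $\|w\|^2\le B\sigma$. Thus $H$ is well defined and $H\preceq2BE=36qLE$.

For the lower bound, write an arbitrary vector as $z=z'+\lambda d$ with $z'\perp d$. Since $\lambda\sigma=w^Tz'-w^Tz$,
$$\lambda^2\sigma^2\le2B\sigma\|z'\|^2+2(w^Tz)^2=2\sigma\,z^THz.$$
Also $B\|z'\|^2\le z^THz$. By (i) and (4.5),
$$\|z\|^2\le\Big(\frac{2\|d\|^2}\sigma+\frac1B\Big)z^THz\le\Big(\frac{576\,\theta q}L+\frac1{18qL}\Big)z^THz\le\frac{2q}L\,z^THz.$$
Finally, $-Hd=w\in\partial M(p+d)$, so $d$ solves the QP by Lemma 2.1(i).

(iii) We have $d^THd\le U-M(y)$ and $\alpha<1/2$. By (2.1),
$$F(y)+\alpha d^THd\le\tfrac12\big(U+M(y)\big)+\tfrac L2\|d\|^2.$$
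Now apply (4.3) and (i). □

**Lemma 4.2.** *Suppose that H1 and H2 hold and that a phase starts with $\|p_0-x^*\|\le3R$ and $U_0-F^*\le\Delta$. Then*

(i) *all step sizes in the phase equal one, and all its iterates $x$ satisfy $\|x-x^*\|\le3R$ and $F(x)\le U_0+\Delta/4$;*

(ii) *the phase contains at most $2402K/q$ iterations;*

(iii) *its last iterate $x$ satisfies $F(x)-F^*\le3\Delta/4$.*

**Proof.** (i) We use induction on the cycles, and prove at the same time that every cycle $l$ which does not end the phase satisfies

$$U_{l+1}\le U_l-\tau_l\Delta/8+L\tau_l^2s_l^2.\tag{4.6}$$

Suppose that cycle $j$ is started and that the assertions hold for the earlier cycles. The numbers $\tau_l$ are nondecreasing, so (4.2) and (4.6) give

$$U_j\le U_i-\frac\Delta8\sum_{l=i}^{j-1}\tau_l+L\tau_j^2R^2,\qquad0\le i\le j.\tag{4.7}$$

Suppose that the cycle contains a long iteration, with $x^k=p_j$. Put $i=j+1-\nu_j$. The point $p_i$ was the current iterate at most $2(\nu_j-1)\le r$ iterations earlier, so $U_i\le F_k$. Moreover,
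$$\sum_{l=i}^j\tau_l\ge\frac\theta K(1+\dots+\nu_j)\ge\frac{\theta\nu_j^2}{2K}.$$
Lemma 4.1(iii) and (4.7) now give
$$F(y_j)+\alpha d^THd\le F_k-\frac\Delta8\sum_{l=i}^j\tau_l+19L\tau_j^2R^2\le F_k-\frac{\theta\nu_j^2\Delta}K\Big(\frac1{16}-19\theta\Big)<F_k.$$
Hence the unit step is accepted, and $x^{k+1}=y_j$.

With or without a long iteration, Lemmas 2.1(iii) and 4.1, together with (4.7), yield
$$\|p_{j+1}-x^*\|\le\|y_j-x^*\|\le3R,$$
$$F(p_{j+1})\le F(y_j)\le U_j+18\theta^2\Delta\le U_0+19\theta^2\Delta\le U_0+\Delta/4.$$

It remains to prove (4.6) for $l=j$ when the phase continues. If there was no long iteration, then $U_{j+1}\le\Phi(p_j)\le U_j-\tau_j\Delta/8$. Otherwise put $z=(1-\tau_j)p_j+\tau_jv_{j+1}$. Then
$$M_{y_j}(z)\le(1-\tau_j)U_j+\tau_j\ell\le U_j-\tau_j\Delta/4,\qquad z-y_j=\tau_j(v_{j+1}-u_j)-e.$$
Therefore
$$U_{j+1}\le\Phi(y_j)\le U_j-\tau_j\Delta/4+L\tau_j^2s_j^2+L\|e\|^2,$$
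and (4.6) follows from Lemma 4.1(i).

(ii) If cycle $j$ is started, then $U_j>U_0-\Delta/4$. By (4.7), $\sum_{l<j}\tau_l<2+8\theta^2<3$. Since $\tau_l=\theta q/K$ for $l\ge q-1$ and $q^2\le K$,
$$j+1<q+1200K/q\le1201K/q.$$
Each cycle has at most two iterations, which proves (ii).

(iii) The assertion is clear if the phase ends with $F(p_{j+1})\le U_0-\Delta/4$. In the other cases we claim that $\ell<F^*$. Indeed, if $\ell\ge F^*$, then $x^*$ belongs to every set $C(x)$, so none of them is empty. The projections then satisfy
$$\|v_{l+1}-x^*\|^2+s_l^2\le\|u_l-x^*\|^2\le\|v_l-x^*\|^2,$$
whence $\sum_ls_l^2\le R^2$. Thus neither of the other two tests could have ended the phase. By (i), the last iterate satisfies
$$F(x)-F^*\le U_0+\Delta/4-\ell=3\Delta/4.\qquad\square$$

**Theorem 4.1.** *Suppose that H1 and H2 hold. Then Rule C is admissible, with $a=L/(r+2)$ and $b=18(r+2)L$, and Algorithm B with this rule takes $t_k=1$ at every iteration. For every $\varepsilon>0$,*
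$$F(x^k)-F^*\le\varepsilon\qquad\text{whenever}\qquad k>5\cdot10^4\Big(\frac\kappa{r+1}+\sqrt\kappa\Big).$$

**Proof.** By Lemma 2.1(iii), $\|x^1-x^*\|\le R$ and $F(x^1)-F^*\le LR^2/2$. So Lemma 4.2 applies to the first phase and, by induction, to every phase. The eigenvalue bounds follow from Lemma 4.1(ii) and $2q\le r+2$. Hypothesis H4 holds because the rule uses only values and gradients at iterates.

Suppose that $k\ge1$ and $F(x^k)-F^*>\varepsilon$. If $k=1$, then $\kappa>2$, and $k$ is below the stated threshold. Otherwise $x^k$ is produced in some phase $i$, for which $K=K_i=(4/3)^i$. Lemma 4.2(i) gives $\varepsilon<5\Delta/4$, that is, $K_i<5\kappa/4$.

In every phase $q\ge\frac12\min\{r+1,\sqrt K\}$. Summing Lemma 4.2(ii) over the phases $0,\dots,i$, we obtain
$$k\le1+4804\Big(\frac{4K_i}{r+1}+7.5\sqrt{K_i}\Big)\le4\cdot10^4\Big(\frac{K_i}{r+1}+\sqrt{K_i}\Big)\le5\cdot10^4\Big(\frac\kappa{r+1}+\sqrt\kappa\Big).\qquad\square$$

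**Proof of Theorem 2.1.** The upper bound follows from Theorem 4.1. For $\kappa\ge15$, the integer $T=\lceil\sqrt{\kappa/14}\,\rceil-1$ satisfies $T\ge1$, $T\ge\sqrt\kappa/8$ and $LR^2/(14T^2)>\varepsilon$. Lemma 3.3 gives $N_r(\varepsilon)\ge T$. If $\beta^2(1-\beta)\kappa/(128(r+1))<1$, nothing more is needed. Otherwise the remaining lower bound follows from Theorem 3.1. □

**Remark 4.1.** Algorithm A of [11] computes a correction only after rejecting the unit step. So Theorem 4.1 holds for that algorithm too, when $J=\emptyset$ and all indices are kept. Conversely, on the problem of Theorem 3.1, that algorithm with the given rule must either enter its correction step or take more than $N$ iterations.

## 5. An example with an inequality constraint

Memory relaxes the descent test, but it does not relax feasibility. The next example shows that for a curved constraint the parameter $c_k$ of (1.1) takes the place of $r+1$ in the lower bound. Hypothesis H4 is not needed here: the matrices and step sizes may be chosen with full knowledge of the problem.

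Fix $0<a\le b$ and $\bar c>0$. In this section put
$$s=\frac{16\varepsilon}R,\qquad\lambda=\frac{2s}{LR}=\frac{32}\kappa,\qquad G=LR+\frac2\lambda\sqrt{b(8\varepsilon+s^2/a)}.$$
Consider, in $\mathbb R^2$ and from $x^0=0$, the problem

$$\min\ f(\xi,\eta)=-s\xi-\lambda G\eta\qquad\text{s.t.}\qquad g(\xi,\eta)=\tfrac L2\xi^2+G\eta\le0.\tag{5.1}$$

Both functions are convex with $L$-Lipschitz gradients, and $\nabla g$ never vanishes. We have

$$f=\varphi(\xi)-\lambda g,\qquad\varphi(\xi)=\frac sR\Big(\xi-\frac R2\Big)^2-4\varepsilon.\tag{5.2}$$

So the optimal value is $f^*=-4\varepsilon$, and the solution $(R/2,-LR^2/(8G))$ is within distance $R$ of $x^0$.

**Theorem 5.1.** *Suppose that $\kappa\ge32\bar c$. Let $x^{k+1}=x^k+t_kd^k$, where $t_k\in(0,1]$ and $(z_k,d^k)$ solves (1.1) for problem (5.1), with $aE\preceq H_k\preceq bE$ and $0<c_k\le\bar c$. If all iterates are feasible and satisfy $f(x^k)\le f(x^0)$, then*
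$$f(x^k)-f^*>\varepsilon\qquad\text{for }0\le k<\frac{\kappa}{128\,\bar c}.$$
*In particular, this holds for the feasible generalized monotone line search with any memory $r$.*

**Proof.** Put $\sigma_k=-g(x^k)\ge0$ and $\sigma_k'=\sigma_k-\nabla g(x^k)^Td^k$. Let $D_k$ be the first component of $d^k$, and let $\Theta_k=(d^k)^TH_kd^k$. From $f(x^k)\le0$ and (5.2) we get
$$0\le\xi_k\le R,\qquad|\varphi'(\xi_k)|\le s,\qquad\lambda\sigma_k\le4\varepsilon.$$

The multipliers $\nu,\mu\ge0$ of (1.1) satisfy
$$H_kd^k+\nu\nabla f+\mu\nabla g(x^k)=0,\qquad\nu+c_k\mu=1.$$
By complementarity, $\Theta_k=-z_k-\mu\sigma_k\le-z_k$. Hence $\sigma_k'\ge-c_kz_k\ge0$, and (5.2) gives

$$\Theta_k\le-z_k\le-\nabla f^Td^k=-\varphi'(\xi_k)D_k+\lambda(\sigma_k-\sigma_k')\le s|D_k|+\lambda\sigma_k.\tag{5.3}$$

As in Lemma 3.2, it follows that $\Theta_k\le8\varepsilon+s^2/a$, so $\|H_kd^k\|<\lambda G$. If $\mu=0$, then $\|H_kd^k\|=\|\nabla f\|\ge\lambda G$, a contradiction. Thus $\mu>0$, and complementarity and (5.3) give
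$$\sigma_k'=-c_kz_k\le\bar c\,(s|D_k|+\lambda\sigma_k)\le\bar cs|D_k|+\sigma_k.$$

Put $\delta_k=t_k|D_k|$. Since $g$ is quadratic,
$$\sigma_{k+1}=(1-t_k)\sigma_k+t_k\sigma_k'-\tfrac L2\delta_k^2\le\sigma_k+\bar cs\,\delta_k-\tfrac L2\delta_k^2.$$
Summing, and using $\sigma_0=0$ and $\sigma_k\ge0$, we obtain $\frac L2\sum_{j<k}\delta_j^2\le\bar cs\sum_{j<k}\delta_j$. By the Cauchy–Schwarz inequality,
$$\xi_k\le\sum_{j<k}\delta_j\le\frac{2\bar csk}L.$$
For $k<\kappa/(128\bar c)$ the right side is less than $R/4$. Then (5.2) gives $f(x^k)-f^*>sR/16=\varepsilon$. □

## 6. Concluding remarks

For unconstrained convex minimax problems, the best worst-case iteration count of Algorithm B over admissible rules is $\Theta(\kappa/(r+1)+\sqrt\kappa)$. Memory $r$ thus saves a factor of order $\min\{r+1,\sqrt\kappa\}$ over the best monotone method of the same class. A fixed memory, which suffices in the local theory, leaves the global order at $1/\varepsilon$. With a curved constraint and bounded $c_k$, no memory can improve this order for the uncorrected feasible method.

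Several questions remain open. We have not determined the best complexity for fixed $r$ when the second QP of [11] is kept, or when the rule may be randomized or may use rejected trial values. The problem in Theorem 3.1 depends on the rule and on $\varepsilon$, and has order $\kappa$ components, so the dependence on $r$ may differ for bounded $m$. We also give no upper bound matching Theorem 5.1. Finally, Rule C is designed to show that Theorem 3.1 is sharp; a practical version would need smaller constants and estimates of $L$ and $R$.
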